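\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tB}{\widetilde B}
\newcommand{\tN}{\widetilde N}
\newcommand{\tM}{\widetilde M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Dom}{Dom}

\title{A Rotation Proof of the Malliavin Score Formula for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Mirafzali, Gupta, Wyrod, Proske,
Venturi and Marinescu for the score $\nabla\log p$ of a nonlinear stochastic
differential equation (SDE) with state-independent, possibly degenerate,
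noise. The driving Brownian motion is rotated towards an independent copy,
and a single expectation, which cannot depend on the angle, is
differentiated. The Bismut-type identity and the closed form of the Skorokhod
integral come out together. No theorem of Malliavin calculus and no change of
measure is used. The drift needs only two bounded derivatives, the initial
law is arbitrary, and one further estimate shows that a first moment of the
inverse Malliavin matrix suffices.
\end{abstract}

\section{Introduction}

A diffusion model corrupts data by running an SDE, and generates new samples
by running it backwards \cite{ho,song}. The backward drift contains the score
$\nabla\log p_t$, where $p_t$ is the density of the forward process. For a
linear SDE the transition law is Gaussian, and Tweedie's formula \cite{efron}
writes the score as a conditional mean, which can be learnt by regression.
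For a nonlinear SDE the transition law is rarely explicit, so another
regression target is needed.

Mirafzali et al.\ \cite[Theorem 4]{source} provide such a target for
state-independent noise. It is a Skorokhod integral, which they evaluate in
terms of the first and second variation processes. Their result is extended
to state-dependent noise in \cite{sequel}; see also the survey \cite{survey}.
The proof in \cite{source} rests on a Bismut-type formula
\cite[Proposition 7.4.2]{nn}, the substitution theorem for Skorokhod
integrals \cite[Theorem 3.2.9]{nualart}, Malliavin differentiability of the
flow and its Jacobian, and four lemmas, one of which interchanges Malliavin
and spatial derivatives. The most economical alternative known to us is
Bismut's method \cite{bismut}, which applies Girsanov's theorem to a
multi-parameter family of adapted shifts of the noise. Arnaudon and Thalmaier
\cite[Section 3]{at} obtain in this way a closely related weight, for the
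gradient in the initial point. The formulae in \cite{ni,pidstrigach,sun} use
other weights and require an invertible diffusion coefficient.

Here we replace this machinery by one deterministic symmetry. Let $\tB$ be an
independent copy of the noise $B$. Rotate the pair $(B,\tB)$ through an angle
$\theta$, and write a dot for $d/d\theta$ at zero. If $\gamma$ is the
Malliavin matrix of $X_T$ and $P=\gamma^{-1}\dot X_T$, then invariance of the
law gives
\begin{equation}\label{eq:idea}
0=\frac{d}{d\theta}\E[\varphi(X_T)P]
 =\E\bigl[\gamma^{-1}\dot X_T\dot X_T^\top\nabla\varphi(X_T)\bigr]
  +\E[\varphi(X_T)\dot P].
\end{equation}
Averaging over $\tB$ turns $\dot X_T\dot X_T^\top$ into $\gamma$, so the
score is the conditional mean of $\dot P$ given $X_T$. The same averaging
turns $-\dot P$ into the closed form of \cite{source}, term by term. As the
noise is additive, the dot is just the derivative of an ordinary differential
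equation (ODE) with respect to a real parameter.

The ingredients have a history. The rotation is the Maurey--Pisier device,
used by Pisier \cite{pisier} to prove Meyer's inequalities. Representing a
gradient as a Wiener integral against an independent copy goes back to Feyel
and de La Pradelle \cite{fp}; see also \cite{bd}. Malliavin's own derivation
of integration by parts uses another stationary motion of the noise, the
Ornstein--Uhlenbeck process, whose roughness calls for a two-parameter
stochastic calculus \cite{norris}. In finite dimensions, \eqref{eq:idea} is
an instance of the mean-force formula of Darve, Rodr\'iguez-G\'omez and
Pohorille \cite{darve}. Our contribution is to show that this identity, used
on path space, proves the whole theorem of \cite{source}.

Section~\ref{sec:method} states the results, Section~\ref{sec:alg} records a
way of simulating $\dot P$, and Section~\ref{sec:summary} concludes.
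Appendix~\ref{app:defs} recalls the definition of the Skorokhod integral.
Appendix~\ref{app:proof} is the complete proof under the hypotheses of
\cite{source}. Appendix~\ref{app:moment} weakens the integrability
assumption, and Appendix~\ref{app:rest} derives the remaining statements.

\section{Methodology}\label{sec:method}

Let $B$ be a $d$-dimensional Brownian motion and let $X$ solve, in $\R^m$,
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\sigma(t)\,dB_t,\qquad 0\le t\le T.
\end{equation}
Throughout, $b$, $\partial_xb$ and $\partial_{xx}b$ are continuous, the last
two are bounded, and $\sigma\in L^2([0,T];\R^{m\times d})$ is deterministic.
The initial value $X_0$ is independent of $B$ and may be a fixed point.

For a three-index tensor $Z$ and a vector $v$, let $Z[v]$ be the matrix with
entries $\sum_qZ^i_{pq}v^q$. Put $J_t=\partial_xb(t,X_t)$ and
$H_t=\partial_{xx}b(t,X_t)$. The first and second variation processes solve
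\begin{equation}\label{eq:var}
dY_t=J_tY_t\,dt,\qquad
dZ_t[v]=\bigl(H_t[Y_tv]\,Y_t+J_tZ_t[v]\bigr)\,dt\quad(v\in\R^m),
\end{equation}
with $Y_0=I_m$ and $Z_0=0$. We abbreviate
\[
a_t=Y_t^{-1}\sigma(t),\qquad W_t=Y_Ta_t,\qquad M=\int_0^Ta_t\,dB_t .
\]

\begin{definition}[Malliavin matrix and covering vector field]
Let $\gamma=\int_0^TW_tW_t^\top dt$, and assume that $\gamma$ is almost
surely invertible. For $k=1,\dots,m$ set
\[
F_k=Y_T^\top\gamma^{-1}e_k,\qquad
u_k(t)=W_t^\top\gamma^{-1}e_k=a_t^\top F_k .
\]
\end{definition}

These are the objects $\gamma_{X_T}$, $F_k$ and $u_k$ of \cite{source}, where
$W_t$ is also written $D_tX_T$. We denote the density of $X_T$ by $p$. The
score is $\nabla p/p$, with $\nabla p$ the weak gradient, and identities for
it hold almost everywhere on $\{p>0\}$. When $p$ is $C^1$ this is the
classical score.

\subsection{Linear SDEs}

The linear result \cite[Theorem 3]{source} is Tweedie's formula. We obtain it
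as a special case of the nonlinear one.

\begin{theorem}[Score function for linear SDEs]\label{thm:linear}
If $b(t,x)=b(t)x$, then
\[
\nabla\log p(y)=-\gamma^{-1}\bigl(y-Y_T\,\E[X_0\mid X_T=y]\bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

\subsection{Nonlinear SDEs with state-independent diffusion}

We display the noise index $l=1,\dots,d$, which \cite{source} leaves
implicit. Let $a_t^l$ be the $l$-th column of $a_t$, with entries $a_t^{jl}$,
and define
\begin{align*}
K^l(t,s)&=\mathbf 1_{\{t\le s\}}
   \bigl(Z_s[a_t^l]-Y_sY_t^{-1}Z_t[a_t^l]\bigr),
&\Omega^l(t)&=K^l(t,T),\\
\Theta^l(t,s)&=\Omega^l(t)\,a_s-Y_TY_s^{-1}K^l(t,s)\,a_s,
&I^l(t,s)&=\Theta^l(t,s)W_s^\top+W_s\Theta^l(t,s)^\top .
\end{align*}
Thus $I(t,s)$ is the kernel $I_1(t,s)$ of \cite{source} for $s<t$, and the
kernel $I_2(t,s)$ for $s\ge t$. The three correction terms are
\begin{align*}
\cA^l_{jk}(t)&=e_j^\top\Omega^l(t)^\top\gamma^{-1}e_k,\\
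\cB^l_{jk}(t)&=e_j^\top Y_T^\top\gamma^{-1}
   \Bigl[\int_0^tI^l(t,s)\,ds\Bigr]\gamma^{-1}e_k,\\
\cC^l_{jk}(t)&=e_j^\top Y_T^\top\gamma^{-1}
   \Bigl[\int_t^TI^l(t,s)\,ds\Bigr]\gamma^{-1}e_k .
\end{align*}
Since $\int_0^Tx^\top a_t\,dB_t\big|_{x=F_k}=F_k\cdot M$, the closed form in
\cite[Theorem 4]{source} is
\begin{equation}\label{eq:S}
S_k=F_k\cdot M+\int_0^T\sum_{j,l}a_t^{jl}
   \bigl(\cB^l_{jk}(t)-\cA^l_{jk}(t)+\cC^l_{jk}(t)\bigr)\,dt .
\end{equation}

\begin{theorem}[Score function for nonlinear SDEs]\label{thm:main}
For $k=1,\dots,m$ the following hold.
\begin{enumerate}
\item[(i)] The field $u_k$ is locally Skorokhod integrable, with
$\delta(u_k)=S_k$.
\item[(ii)] If $\E\tr\gamma^{-1}<\infty$, then $S_k$ is integrable, $X_T$ has
a density $p\in W^{1,1}(\R^m)$, and
\begin{equation}\label{eq:score}
\partial_k\log p(y)=-\E[S_k\mid X_T=y].
\end{equation}
Moreover, $u_k\in\Dom\delta$ exactly when $S_k\in L^2$, and then
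$\delta(u_k)=S_k$ in the ordinary sense. This is the case if
$\E(\tr\gamma^{-1})^4<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:proof} and~\ref{app:moment}.
\end{proof}

This contains \cite[Theorem 4]{source}. The proof given there takes $b$
smooth with bounded derivatives, and obtains the Skorokhod integral in the
local sense of (i). For the score it quotes a formula for non-degenerate
random vectors, for which $\gamma^{-1}$ has moments of every order. Note also
that
\[
\sum_k\int_0^T|u_k(t)|^2\,dt=\tr\gamma^{-1}.
\]
The hypothesis of (ii) therefore says only that the fields $u_k$ are square
integrable, which is part of what it means to belong to $\Dom\delta$.

\section{Algorithms}\label{sec:alg}

One may regress on $\dot P$ itself, without averaging over $\tB$. It is
produced by a single forward pass that involves neither $Y^{-1}$, nor $Z$,
nor a double time integral.

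\begin{corollary}\label{cor:forward}
Let $\tB$ be a Brownian motion independent of $(X_0,B)$. Alongside
\eqref{eq:sde}, solve from zero initial values
\begin{align*}
dV_t&=J_tV_t\,dt+\sigma(t)\,d\tB_t,\\
dQ_t&=\bigl(J_tQ_t+H_t[V_t]V_t\bigr)\,dt-\sigma(t)\,dB_t,\\
d\gamma_t&=\bigl(J_t\gamma_t+\gamma_tJ_t^\top
   +\sigma(t)\sigma(t)^\top\bigr)\,dt,\\
d\Lambda_t&=\bigl(J_t\Lambda_t+\Lambda_tJ_t^\top
   +H_t[V_t]\gamma_t+\gamma_tH_t[V_t]^\top\bigr)\,dt .
\end{align*}
Then $\gamma_T=\gamma$. If $\E(\tr\gamma^{-1})^2<\infty$, then
\[
\nabla\log p(y)=
\E\bigl[\gamma^{-1}\bigl(Q_T-\Lambda_T\gamma^{-1}V_T\bigr)\bigm|X_T=y\bigr].
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

The mean of this target given $(X_0,B)$ is $-(S_1,\dots,S_m)$, so its
variance is at least that of \eqref{eq:S}. We have not compared the two
numerically.

\section{Summary}\label{sec:summary}

The score formula of \cite{source} expresses the invariance of one
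expectation under rotation of two Brownian motions. Its proof needs the
differentiability of an ODE in a parameter and the basic properties of the
It\^o integral. The Malliavin derivatives of $Y$, $Y^{-1}$, $\gamma$ and
$\gamma^{-1}$ never have to be constructed. The argument is pathwise because
the noise is additive, and we make no claim about the state-dependent case
of \cite{sequel}.

\appendix

\section{Malliavin calculus}\label{app:defs}

Only definitions are needed. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$
refer to $L^2([0,T];\R^d)$, and put $B(h)=\int_0^Th\cdot dB$ for $h$ in this
space. A \emph{test functional} is a random variable
\[
\Psi=f\bigl(X_0,X_T,B(h_1),\dots,B(h_r)\bigr),
\]
where $f(x,y,z)$ is $C^1$ and bounded, with bounded gradient. We set
\begin{equation}\label{eq:D}
D_t\Psi=W_t^\top\nabla_yf+\sum_i\partial_{z_i}f\;h_i(t).
\end{equation}
If $f$ does not depend on $y$, then $\Psi$ is called \emph{cylindrical} and
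\eqref{eq:D} is the definition of its Malliavin derivative. Otherwise we use
\eqref{eq:D} purely as an abbreviation.

Let $u$ be a process depending on $(X_0,B)$, with $\E\|u\|^2<\infty$. It
belongs to $\Dom\delta$ if some square-integrable functional $\delta(u)$ of
$(X_0,B)$ satisfies
\[
\E[\Psi\,\delta(u)]=\E\langle D\Psi,u\rangle
\qquad\text{for all cylindrical }\Psi .
\]
An integrable functional of $(X_0,B)$ is determined by its pairings with
cylindrical $\Psi$, so $\delta(u)$ is unique.

As in \cite{nualart}, we call $u$ \emph{locally Skorokhod integrable, with
$\delta(u)=S$}, if there are processes $u^n\in\Dom\delta$ and events $E_n$,
increasing to an event of probability one, such that $u^n=u$ and
$\delta(u^n)=S$ on $E_n$.

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We use the following classical fact \cite[Chapter V, Theorem 3.1]{hartman}.
If $g(t,x,\theta)$ is continuous and has continuous partial derivatives in
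$(x,\theta)$, then the solution of $x'=g(t,x,\theta)$ with a fixed initial
value is $C^1$ in $(t,\theta)$, and $\partial_\theta x$ solves the linearised
equation.

Matrix norms are Frobenius norms, and $c$ denotes a deterministic constant
that may change from line to line. By Gronwall's lemma and
$(Y^{-1})'=-Y^{-1}J$, the processes $Y$, $Y^{-1}$ and $Z$ are bounded by $c$.
Hence
\begin{equation}\label{eq:bounds}
|\gamma|\le c,\qquad
|a_t|+|W_t|+|K^l(t,s)|\le c|\sigma(t)|,\qquad
|\Theta^l(t,s)|\le c|\sigma(t)||\sigma(s)| .
\end{equation}

\subsection{Rotating the noise}

On a product space, let $\tB$ be a Brownian motion independent of $(X_0,B)$.
Write $\tE$ for the expectation over $\tB$ with $(X_0,B)$ frozen. Set
\[
B^\theta=B\cos\theta+\tB\sin\theta,\qquad
\tB^\theta=\tB\cos\theta-B\sin\theta .
\]
The law of $(X_0,B^\theta,\tB^\theta)$ does not depend on $\theta$, as one
sees by comparing covariances. A superscript $\theta$ marks a quantity
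computed from this triple, and a dot denotes $d/d\theta$ at $\theta=0$.

These derivatives exist path by path. The Wiener integrals
$N_t=\int_0^t\sigma\,dB$ and $\tN_t=\int_0^t\sigma\,d\tB$ rotate in the same
way as $B$ and $\tB$, and so do $B(h_i)$ and $\tB(h_i)$. The pair
$(X^\theta-N^\theta,Y^\theta)$ solves the ODE
\[
x'=b(t,x+N^\theta_t),\qquad Y'=\partial_xb(t,x+N^\theta_t)\,Y,
\]
so it is $C^1$ in $\theta$. The same is then true of
\begin{equation}\label{eq:parts}
\tM_s:=\int_0^sa_t\,d\tB_t=\int_0^sY_t^{-1}\,d\tN_t
 =Y_s^{-1}\tN_s+\int_0^sY_t^{-1}J_t\tN_t\,dt .
\end{equation}
Fix a test functional $\Psi$. The variable
\[
R=1+\sup_t|N_t|+\sup_t|\tN_t|+\sum_i\bigl(|B(h_i)|+|\tB(h_i)|\bigr)
\]
has moments of all orders. Gronwall's lemma and \eqref{eq:parts} give,
uniformly in $\theta$ and $s$,
\begin{equation}\label{eq:dom}
|\partial_\theta X^\theta_s|+|\partial_\theta Y^\theta_s|
+|\partial_\theta\gamma^\theta|+|\partial_\theta\Psi^\theta|
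+|\tM^\theta_T|\le cR,\qquad
|\partial_\theta\tM^\theta_T|\le cR^2 .
\end{equation}

\subsection{Differentiating in the angle}

The linearised equations, with zero initial values, are
\[
d\dot X_s=J_s\dot X_s\,ds+d\tN_s,\qquad
d\dot Y_s=\bigl(J_s\dot Y_s+H_s[\dot X_s]\,Y_s\bigr)\,ds .
\]
Their solutions are
\begin{equation}\label{eq:XY}
\dot X_s=Y_s\tM_s,\qquad
\dot Y_s=Z_s[\tM_s]-Y_s\int_0^sY_t^{-1}Z_t[d\tM_t]
 =\sum_l\int_0^TK^l(t,s)\,d\tB^l_t .
\end{equation}
To check this, apply the product rule and \eqref{eq:var}. In the second
formula the two terms $\pm Z_s[d\tM_s]$ cancel.

With $(X_0,B)$ frozen, the integrals in \eqref{eq:XY} have deterministic
integrands. Insert them into the ordinary differentiation rules
\begin{gather*}
\dot W_s=\dot Y_Ta_s-Y_TY_s^{-1}\dot Y_sa_s,\qquad
\dot\gamma=\int_0^T\bigl(\dot W_sW_s^\top+W_s\dot W_s^\top\bigr)\,ds,\\
\dot F_k=\dot Y_T^\top\gamma^{-1}e_k
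   -Y_T^\top\gamma^{-1}\dot\gamma\,\gamma^{-1}e_k .
\end{gather*}
The first becomes $\dot W_s=\sum_l\int_0^T\Theta^l(t,s)\,d\tB^l_t$. By
\eqref{eq:bounds} we may exchange the $ds$ integral with the Wiener integral.
With $\Gamma^l(t)=\int_0^TI^l(t,s)\,ds$, the other two become
\begin{equation}\label{eq:F}
\dot\gamma=\sum_l\int_0^T\Gamma^l(t)\,d\tB^l_t,\qquad
\dot F^j_k=\sum_l\int_0^T
  \bigl(\cA^l_{jk}-\cB^l_{jk}-\cC^l_{jk}\bigr)(t)\,d\tB^l_t .
\end{equation}
Also $\dot X_T=\int_0^TW_t\,d\tB_t$, so the chain rule gives
$\dot\Psi=\int_0^TD_t\Psi\cdot d\tB_t$.

\subsection{Averaging over the independent copy}

Put
\[
P_k=F_k\cdot\tM_T=\int_0^Tu_k(t)\cdot d\tB_t .
\]
The pathwise integral $\tM_T=\int_0^TY_t^{-1}d\tN_t$ is bilinear in $Y^{-1}$
and $\tN$, whose derivatives are $-Y^{-1}\dot YY^{-1}$ and $-N$. Therefore
\[
\dot P_k=\dot F_k\cdot\tM_T
  -F_k\cdot\int_0^TY_t^{-1}\dot Y_ta_t\,d\tB_t-F_k\cdot M .
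\]
Apply $\tE$. By \eqref{eq:F} and the It\^o isometry, the first term gives
$\int_0^T\sum_{j,l}a_t^{jl}(\cA^l_{jk}-\cB^l_{jk}-\cC^l_{jk})\,dt$. The
second gives zero, because $F_k$ is frozen and, by \eqref{eq:XY}, the
integrand is square integrable and adapted to $\tB$. The third does not
involve $\tB$. Comparing with \eqref{eq:S}, and applying the isometry once
more to $\dot\Psi P_k$, we obtain
\begin{equation}\label{eq:key}
\tE[\dot P_k]=-S_k,\qquad \tE[\dot\Psi P_k]=\langle D\Psi,u_k\rangle .
\end{equation}

\subsection{The Skorokhod integral and the score}

It remains to differentiate $\E[\Psi^\theta P_k^\theta]$. To keep
$\gamma^{-1}$ bounded we insert a cut-off. Take a smooth $\chi:\R\to[0,1]$
equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and let
$\chi_n=\chi(n\det\gamma)$. Extended by zero, $\chi_n\gamma^{-1}$ is a smooth
function of the bounded matrix $\gamma$. By \eqref{eq:dom}, the variable
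$(\Psi\chi_nP_k)^\theta$ and its $\theta$-derivative are thus bounded by
$c_nR^2$, and we may differentiate under the expectation. That expectation is
constant in $\theta$, so
\[
\E\bigl[\chi_n\dot\Psi P_k+\Psi\dot\chi_nP_k+\Psi\chi_n\dot P_k\bigr]=0 .
\]
Taking $\tE$ first and using \eqref{eq:key}, we find
\begin{equation}\label{eq:dual-n}
\E\bigl[\Psi\,(\chi_nS_k-r_n)\bigr]=\E\langle D\Psi,\chi_nu_k\rangle ,
\end{equation}
where, by \eqref{eq:F} and the isometry,
\begin{equation}\label{eq:rn}
r_n:=\tE[\dot\chi_nP_k]=(n\det\gamma)\,\chi'(n\det\gamma)
  \sum_l\int_0^T\tr\bigl(\gamma^{-1}\Gamma^l(t)\bigr)\,u_k^l(t)\,dt .
\end{equation}
Write $\rho=\tr\gamma^{-1}$. As $\gamma$ is bounded,
$1/c\le\rho\le c/\det\gamma$. Counting the factors $\gamma^{-1}$ in
\eqref{eq:S} and \eqref{eq:rn} gives, uniformly in $n$,
\begin{equation}\label{eq:crude}
|S_k|+|r_n|\le c\,(\rho|M|+\rho^2).
\end{equation}
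Here $M$ has all moments, since $|M|\le c\sup_t|N_t|$ as in \eqref{eq:parts}.

\medskip\noindent\emph{Part (i).}
Both $\chi_n$ and $r_n$ vanish unless $\rho\le cn$. So $\chi_nu_k$ and
$\chi_nS_k-r_n$ are square integrable, and \eqref{eq:dual-n} says that
$\delta(\chi_nu_k)=\chi_nS_k-r_n$. On $E_n=\{n\det\gamma\ge2\}$ we have
$\chi_n=1$ and $r_n=0$, and these events increase to $\{\det\gamma>0\}$.

\medskip\noindent\emph{Part (ii).}
The variable $|S_k|+\sup_n|r_n|$ is integrable. If $\E\rho^2<\infty$, and in
particular under the hypotheses of \cite{source}, this is immediate from
\eqref{eq:crude}. Appendix~\ref{app:moment} proves it when only
$\E\rho<\infty$. Since $\|D\Psi\|$ is bounded and $\|u_k\|^2\le\rho$,
dominated convergence in \eqref{eq:dual-n} yields
\begin{equation}\label{eq:dual}
\E[\Psi S_k]=\E\langle D\Psi,u_k\rangle .
\end{equation}
Taking $\Psi$ cylindrical shows that $u_k\in\Dom\delta$ if and only if
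$S_k\in L^2$, and that then $\delta(u_k)=S_k$. By \eqref{eq:crude}, this
holds when $\E\rho^4<\infty$.

Now take $\Psi=\varphi(X_T)$. Then
$\langle D\Psi,u_k\rangle=\nabla\varphi(X_T)^\top\gamma\gamma^{-1}e_k$, and
\eqref{eq:dual} reads
\begin{equation}\label{eq:ibp}
\E[\partial_k\varphi(X_T)]=\E[\varphi(X_T)S_k].
\end{equation}
Applying this to translates of $\varphi$ and integrating along a segment
gives
\[
|\E\varphi(X_T+z)-\E\varphi(X_T)|\le|z|\,\sup|\varphi|\,\sum_k\E|S_k| .
\]
Hence the law of $X_T$ is the limit in total variation of its Gaussian
mollifications, and so it has a density $p$. Finally, \eqref{eq:ibp} states
that the weak derivative $\partial_kp$ is the integrable function
$-p(y)\,\E[S_k\mid X_T=y]$. This is \eqref{eq:score}.\qed

\section{One inverse moment is enough}\label{app:moment}

We show that $\E\rho<\infty$ makes $|S_k|+\sup_n|r_n|$ integrable.

We have $\int_0^T|\gamma^{-1/2}W_s|^2ds=m$ and $|\gamma^{-1/2}|^2=\rho$. The
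Cauchy--Schwarz inequality and \eqref{eq:bounds} therefore give
\[
|\gamma^{-1/2}\Gamma^l(t)\gamma^{-1/2}|\le c\rho^{1/2}|\sigma(t)| .
\]
With $\|u_k\|\le\rho^{1/2}$, this shows that $|r_n|\le c\rho$. The terms
$\cB$ and $\cC$ contribute
\[
\sum_l\int_0^T(Y_Ta_t^l)^\top\gamma^{-1}\Gamma^l(t)\gamma^{-1}e_k\,dt
\]
to $S_k$. As $Y_Ta^l_t$ is a column of $W_t$, the same estimates bound this
by $c\rho$. The term $\cA$ contains a single factor $\gamma^{-1}$. Thus
$|S_k-F_k\cdot M|\le c\rho$.

For $F_k\cdot M$ we use a discrete form of the method of mixtures (see
\cite{pkl}). Let $q(\lambda)=\int_0^T|a_t^\top\lambda|^2dt$. An exponential
local martingale has mean at most one, so
\[
L=\sum_{\lambda\in\mathbb Z^m}
  \exp\bigl(\lambda\cdot M-\tfrac12q(\lambda)-|\lambda|\bigr)
\]
is integrable. Also $L\ge1$, from the term $\lambda=0$. Looking at the terms
$\pm\lambda$, we see that
\[
|\lambda\cdot M|\le\tfrac12q(\lambda)+|\lambda|+\log L
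\qquad\text{simultaneously for all }\lambda\in\mathbb Z^m .
\]
Choose $\lambda$ within distance $\sqrt m$ of $F_k$. Since
$q(F_k)=\|u_k\|^2\le\rho$, we have $q(\lambda)\le2\rho+c$. Together with
$|F_k|\le c\rho$ this gives
\[
|F_k\cdot M|\le c\,(1+\rho+|M|)+\log L ,
\]
which is integrable.\qed

\section{Proofs of Theorem \ref{thm:linear} and Corollary \ref{cor:forward}}
\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Here $Y$ and $\gamma$ are deterministic and $Z=0$. So
Theorem~\ref{thm:main}(ii) applies, with $S_k=e_k^\top\gamma^{-1}Y_TM$.
Variation of constants gives $Y_TM=X_T-Y_TX_0$. This difference is
integrable, so $\E[X_0\mid X_T=y]$ is well defined for any initial law, and
\eqref{eq:score} is the stated formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forward}]
Variation of constants gives $V_t=Y_t\tM_t=\dot X_t$ and
$\gamma_t=Y_t\bigl(\int_0^ta_sa_s^\top ds\bigr)Y_t^\top$. In particular
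$\gamma_T=\gamma$ and $P=(P_k)_k=\gamma^{-1}V_T$. Differentiate the equations
for $V^\theta$ and $\gamma^\theta_t$ in $\theta$, using $\dot J_t=H_t[V_t]$.
This shows that $\dot V=Q$ and $\dot\gamma_t=\Lambda_t$, whence
\[
\dot P=\gamma^{-1}\bigl(Q_T-\Lambda_T\gamma^{-1}V_T\bigr).
\]
By Gronwall's lemma,
$|\dot P|\le c\,(\rho\sup_t|N_t|+\rho^2\sup_t|\tN_t|^2)$. This is integrable,
because $\E\rho^2<\infty$ and $\tN$ is independent of $\rho$. The claim now
follows from \eqref{eq:key} and \eqref{eq:score}.
\end{proof}

\end{document}
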